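# Optimal Sweep Bounds for the Effective Interval in Grouped Tree Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the smallest regularization parameter $\lambda_{\max}$ at which the tree structured group Lasso returns zero. Liu and Ye showed that one sweep of the tree decides whether $\lambda\ge\lambda_{\max}$, and they found $\lambda_{\max}$ by bisection. We determine how far their number of sweeps can be reduced. In our model the nodes of the tree may compute arbitrarily, and they exchange messages whose length is a sufficiently large polynomial in $\log(1/\varepsilon)$. Suppose that every feature lies in at most $D$ penalized groups, for a fixed $D\ge2$, and that the size of the tree, the data, and the nonzero weights and their reciprocals are at most $1/\varepsilon$. Then the worst-case number of sweeps for accuracy $\varepsilon$ is
$$(D-1+o(1))\,\log_2\log_2(1/\varepsilon).$$
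The upper bound rests on a monotonicity property of the curvature of the proximal path. The lower bound holds for all randomized algorithms in the model. It shows that quadratic convergence cannot be beaten, and that every further layer of groups can force it to start again.

## 1 Introduction

The tree structured group Lasso is the problem
$$\min_{\mathbf x}\ l(\mathbf x)+\lambda\phi(\mathbf x),\qquad \phi(\mathbf x)=\sum_{G\in T}w_G\|\mathbf x_G\|,\tag{1}$$
where $l$ is a smooth convex loss and the groups form a tree $T$. Liu and Ye [9] and Jenatton et al. [7] proved that the Moreau-Yosida regularization of $\phi$ is solved by shrinking the groups from the leaves to the root. Liu and Ye also studied the effective interval $(0,\lambda_{\max})$, on which zero does not solve (1). Its endpoint is the dual norm of $\mathbf v=-l'(\mathbf 0)$. They compute it by bisection, spending one traversal of the tree on each bit.

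Exact methods are known for the sparse group Lasso, by sorting [12], and for $\ell_\infty$ group norms, by network flows [10]. For a general tree one can apply Newton's method to a convex equation in $\lambda$, but its global guarantee is only linear convergence [1]. Section 3.1 gives a two-feature tree on which it is as slow as bisection.

In this paper, we ask how many sweeps any method needs. Put $\varepsilon=2^{-L}$ and let messages have $b$ bits. All logarithms are binary. In the model of Section 2, our contributions are:

1. a deterministic algorithm using $(D-1)\log(L/\log b)+O(D)$ sweeps, for $L^7\le b\le2^L$;
2. trees on which every algorithm needs $(D-1)\big(\log(L/\log b)-3D\log\log L\big)$ sweeps.

For polynomial $b$, the two bounds agree in the leading constant whenever $D=o(\log L/\log\log L)$. The hard trees have large degrees and weights of very different sizes. The lower bound concerns sweeps, and does not bound sequential running time.

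The closest lower bounds are those for two-dimensional linear programming in the streaming and coordinator models, due to Chan and Chen [4] and Assadi et al. [2]. They hide the intersection of two piecewise linear curves. Here the quantities added at a node have Lipschitz derivatives, which is why the answer is doubly logarithmic. Renegar [13] proved an $\Omega(\log\log(1/\varepsilon))$ bound for approximating polynomial roots by counting arithmetic operations, which are free in our model. Kuhn et al. [8] gave tight round bounds for distributed selection.

We borrow several tools: round elimination [11, 14] and its streaming form [5], pointer jumping in a tree [3], geometric rounding of monotone functions [6], and geometric bracketing followed by Newton's method [15]. To our knowledge, the curvature property (Lemma 1), the nested construction (Lemma 3) and the resulting bounds are new.

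## 2 Grouped Tree Structure and Sweeps

An *index tree* has root $\{1,\dots,p\}$, and the children of each node are disjoint nonempty subsets of it. A node is *penalized* if $w_G>0$ and is a *relay* if $w_G=0$. As in [9], zero weights are allowed, and every feature must lie in a penalized node.

The *overlap* is the largest number of penalized nodes containing one feature. It is $1$ for the Lasso and the group Lasso, and $2$ for the sparse group Lasso. The *rank* of a penalized node is the largest number of penalized nodes on a downward path starting at it. Nodes of equal rank have disjoint subtrees.

**Definition 1.** An *$L$-instance* has at most $2^L$ features, at most $2^L$ nodes and depth at most $L$. Its entries satisfy $|v_i|\le2^L$, and its nonzero weights lie in $[2^{-L},2^L]$.

**Definition 2.** In a *sweep algorithm*, each node is a processor with unlimited memory and computing power. The tree, the weights and a random string are public. The entry $v_i$ is known only to the deepest node containing $i$. In one *sweep*, messages travel from the root to the leaves and then back, with at most $b$ bits per edge in each direction. At the end, the root must output $\lambda_{\max}$ within $2^{-L}$, with probability at least $2/3$.

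Let $S(L,b,D)$ be the least number of sweeps that suffices for all $L$-instances of overlap at most $D$.

Let $a_G$ be the norm of the entries stored at $G$. By the analytical solution [9, Theorem 1], the norms of the working vector on $G$ before and after its shrinkage are
$$R_G(\lambda)=\Big(a_G^2+\sum_{C\text{ child of }G}r_C(\lambda)^2\Big)^{1/2},\qquad r_G=(H_G)_+,\qquad H_G(\lambda)=R_G(\lambda)-w_G\lambda .\tag{2}$$
By induction, $R_G$ and $r_G$ are convex and nonincreasing. For a penalized node, $H_G$ therefore has a unique zero $\lambda_G$, and $\lambda_G<2^{3L}$ in an $L$-instance. By [9, Theorem 2], $\lambda_{\max}$ is the largest $\lambda_G$ among the penalized nodes with no penalized ancestor.

Bisection evaluates (2) once per sweep and takes $\Theta(L)$ sweeps in the worst case. For $b\ge L^2$, testing many values at once reduces this to $O(L/\log b)$.

## 3 The Number of Sweeps for $\lambda_{\max}$

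**Theorem 1.** *Let $L$ exceed an absolute constant, and let $D\ge2$.*

*(a) If $L^7\le b\le2^L$, a deterministic algorithm achieves*
$$S(L,b,D)\le(D-1)\log\frac L{\log b}+O(D).$$

*(b) If $2\le b\le2^L$, then*
$$S(L,b,D)\ge(D-1)\Big(\log\frac L{\log b}-3D\log\log L\Big).$$
*This holds even if downward messages are unbounded, the depth is $2(D-1)$, and all entries and weights are multiples of $2^{-L}$.*

We prove (a) in Sections 3.1 and 3.2, and (b) in Sections 3.3 and 3.4.

### 3.1 Curvature of the Proximal Path

Newton's method alone does not give (a). Let $a=2^{L/2}$ and $\mathbf v=(1,a)$. Give the root weight $1$ and the leaf $\{2\}$ weight $a$, so that $\lambda_{\max}=1$. A Newton step for $H$ at the root changes the error $e=1-\lambda$ to $(R-1)/(a^2e+R)$, where $R=\sqrt{1+a^2e^2}$. From $\lambda=0$, the first step gives $e\in[1/(3a),1/a]$. Each later step divides $e$ by at most $6$ while $e\ge a^{-2}$. Thus $\Omega(L)$ steps are needed.

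The next two lemmas supply a good starting point. Write
$$F_G=R_G^2,\qquad f_G=r_G^2,\qquad A_G=-F_G',\qquad \Phi_G=-f_G'.$$
Statements about second derivatives exclude finitely many points.

**Lemma 1.** *For every node, $F_G$ and $f_G$ are continuously differentiable and piecewise analytic. Their second derivatives are nonincreasing and lie in $[0,2W_G^2]$, where $W_G$ is the total weight in the subtree of $G$.*

**Proof**: We use induction. The claims pass from the children to $F=F_G$ by summation, and give $F''\le2(W_G-w_G)^2$. This settles the case of a relay.

Let $w=w_G>0$ and $\lambda<\lambda_G$. Put $s=-R'\ge0$ and $\theta=w\lambda/R\in[0,1)$. Then $F''/2=s^2+RR''\ge s^2$, and
$$\tfrac12f''=(s+w)^2+(R-w\lambda)R''=(1-\theta)\,\tfrac12F''+\theta s^2+2ws+w^2.\tag{3}$$
The last expression is nondecreasing in $F''$ and in $s$. It is nonincreasing in $\theta$ whenever $F''/2\ge s^2$. As $\lambda$ grows, $F''$ and $s$ do not increase, while $\theta$ increases. Hence $f''$ is nonincreasing.

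Equation (3) also gives $0\le f''/2\le(\sqrt{F''/2}+w)^2\le W_G^2$. Finally, $f$ and $f'$ tend to zero at $\lambda_G$, and $f$ vanishes afterwards. $\square$

In an $L$-instance, these second derivatives are at most $2^{4L+1}$. Put $\lambda_-=2^{-L-1}$ and $I=[\lambda_-,2^{3L}]$.

**Lemma 2.** *Let $G$ be a penalized node of an $L$-instance, and put $g=-H_G'$. Let $P\subset I$ be a finite set containing the endpoints of $I$. Suppose that, for all consecutive $x<x'$ in $P$,*
$$A_G(x)\le6A_G(\lambda)+2^{-3L}\qquad(x<\lambda<x').\tag{4}$$
*Then, for $\lambda\in(\lambda_-,\lambda_G)\setminus P$,*
$$H_G''(\lambda)\le\frac{5g(\lambda)}{\operatorname{dist}(\lambda,P)},\qquad|\Phi_G'(\lambda)|\le\frac{37\,\Phi_G(\lambda)}{\operatorname{dist}(\lambda,P\cup\{\lambda_G\})}.\tag{5}$$

**Proof**: Let $x$ be the point of $P$ preceding $\lambda$. We have $A=2Rs$, $g=s+w$ and $2Rw\ge2w^2\lambda\ge2^{-3L}$. Since $F''$ is nonincreasing,
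$$(\lambda-x)F''(\lambda)\le A(x)-A(\lambda)\le10Rg.$$
Therefore $H''=R''\le F''/(2R)\le5g/(\lambda-x)$, which gives the first bound.

It also shows that $g(\lambda)(\lambda-x)^5$ is nondecreasing up to the next point of $P\cup\{\lambda_G\}$. Put $\Delta=\operatorname{dist}(\lambda,P\cup\{\lambda_G\})$. Then $g\ge g(\lambda)/32$ on $[\lambda,\lambda+\Delta]$, so $r(\lambda)\ge\Delta g(\lambda)/32$. Since $\Phi=2rg$, we obtain $|\Phi'|/\Phi=g/r+H''/g\le37/\Delta$. $\square$

### 3.2 The Proposed Algorithm

Set $h=2^{-20L}$, $\xi=2^{-10L}$ and $\gamma=b^{-1/3}\le2^{-10}$. We use three devices.

*Sketches.* A sketch is a nonincreasing step function on $I$ with jumps in $h\mathbb Z$ and values in $V=\{0\}\cup\{\xi(1+1/L)^k:k\ge0\}$. Our sketches are bounded by $2^{7L+1}$, so they have $O(L^2)$ jumps.

*Grids.* Let $P\subset I\cap h\mathbb Z$ contain the endpoints of $I$. Insert rounded geometric progressions from both ends of each gap. This gives a grid $\Gamma(P)\subset h\mathbb Z$ of $O(|P|L/\gamma)$ points. Each of its cells has length $h$, or length at most $\gamma$ times its distance from $P$.

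*Evaluations.* In one sweep of its subtree, $G$ can obtain $R_G$, $A_G$ and $\Phi_G$ at a list of grid points, to any prescribed accuracy $2^{-O(L)}$, using $O(L)$ bits per point. Indeed, run (2) at $\lambda$ and $\lambda+\zeta$, rounding messages to multiples of $\zeta^2$. Since (2) is $1$-Lipschitz in each child, the error in $R_G$ is at most $2^L\zeta^2$. By Lemma 1, difference quotients give the derivatives within $2^{O(L)}\zeta$. On $[\lambda_-,\lambda_G]$ we have $R_G\ge2^{-2L-1}$ and $g\ge2^{-L}$, so Newton steps can be computed to such accuracy as well.

---

**Algorithm 1** Finding $\lambda_{\max}$ rank by rank

For $k=1,\dots,D$, all penalized nodes $G$ of rank $k$ perform Steps 1–4 in parallel.

1. The nearest penalized descendants send their sketches upward. Each intervening relay, and then $G$, adds what it receives and rounds down to $V$. Let $P$ consist of the jumps of the result and the endpoints of $I$.
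2. Evaluate $H_G$ on $\Gamma(P)$ and locate $\lambda_G$ in a cell.
3. Run Newton's method from the left end of that cell, obtaining $\hat\lambda_G\in h\mathbb Z$.
4. Compute nonnegative lower estimates of $\Phi_G$, within $\xi$, on $\Gamma(P\cup\{\hat\lambda_G\})$. On each cell $[y,y')$, let the sketch $\Sigma_G$ be the largest estimate at a point $\ge y'$, rounded down to $V$.

Return the largest $\hat\lambda_G$ among the penalized nodes with no penalized ancestor.

---

**Proof of Theorem 1(a)**: We show by induction on the rank that
$$|\hat\lambda_G-\max(\lambda_G,\lambda_-)|\le4h,\qquad\Sigma_G\le\Phi_G\le2(\Sigma_G+2\xi).\tag{6}$$

*Step 1.* If $X$ is rounded down to $X'$, then $X\le(1+1/L)X'+\xi$. There are at most $L$ roundings on a path and at most $2^L$ nodes. So the resulting sketch $\Sigma$ satisfies
$$\Sigma\le A_G\le2(1+1/L)^L(\Sigma+2^{L+1}\xi)\le6\Sigma+2^{-3L}.$$
Since $\Sigma$ is constant on each gap of $P$ and $A_G$ is continuous, (4) holds.

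*Step 2.* Evaluate $H_G$ within $2^{-L-1}h$. Its slope is at most $-2^{-L}$. Hence, if some estimate has modulus at most $2^{-L-1}h$, that grid point is within $h$ of $\lambda_G$, and we take it as $\hat\lambda_G$.

Otherwise all signs are known. If $H_G(\lambda_-)<0$, take $\hat\lambda_G=\lambda_-$. If $\lambda_G$ lies in a cell of length $h$, take its left end. In the remaining case, $\lambda_G$ lies in a cell of length at most $\gamma\Delta$, where $\Delta$ is the distance from the cell to $P$.

*Step 3.* By convexity, Newton steps stay to the left of $\lambda_G$. Round each one down to $h\mathbb Z$, losing at most $2h$ and never moving left of the current point. Since $g$ is nonincreasing, (5) shows that successive errors satisfy $e'\le5e^2/(2\Delta)+2h$. With $E=5e/\Delta$, this gives
$$E'\le\max(E^2,\,20h/\Delta).$$
Initially $E\le5\gamma$. Thus $e\le4h$ after $\log(L/\log b)+O(1)$ steps. At rank $1$ the function $H_G$ is affine, and one step suffices.

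*Step 4.* We claim that $\Phi_G(y)\le1.1\,\Phi_G(y')+\xi$ for each cell $[y,y']$. This follows from Lemma 1 if the cell has length $h$, and it is trivial if $\lambda_G\le y$.

Otherwise, let $\Delta$ be the distance from the cell to $P\cup\{\hat\lambda_G\}$. Then $\Delta\ge2h/\gamma\ge8h$. The cell therefore lies to the left of $\lambda_G$, at distance at least $\Delta/2$ from $P\cup\{\lambda_G\}$. By (5), $\Phi_G(y)/\Phi_G(y')\le\exp(74\gamma)<1.1$.

The claim gives $\Phi_G\le1.1\big((1+1/L)\Sigma_G+2\xi\big)+\xi$, and (6) follows.

Every message has $O(L^4b^{1/3})\le b$ bits. Counting the sweeps over the $D$ ranks completes the proof. $\square$

### 3.3 Hiding a Path in a Threshold

The lower bound uses a node whose threshold is determined by following $K$ pointers. Near that threshold the node behaves like a single leaf, so the construction can be nested.

Fix $B\ge2$ and $K\ge1$, and consider words of length at most $K$ over $[B]=\{1,\dots,B\}$. A *table* assigns a pointer $c(u)\in[B]$ to each word of length less than $K$, and a label $t(u)\in[0,1]$ to each word of length $K$. Following the pointers from the empty word $\varnothing$ gives the *path* $z\in[B]^K$. The *value* of the table is $t(z)$. Put
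$$M=4\sum_{k=0}^KB^k\le8B^K,\qquad\delta_0=\frac18,\qquad\delta_{k+1}=\frac{\delta_k^2}{16MB}.$$

**Lemma 3.** *Let $0<\tau\le1/8$, $\ell=\tau\delta_K^2/(40M^2)$ and $\tau'=\ell\tau/(2M)$. There exist*

- *a number $W\in[1/3,\sqrt M]$;*
- *increasing affine maps $\alpha_z:[0,1]\to[0,1]$, for $z\in[B]^K$, with disjoint images and slopes at least $\tau'$;*
- *for each word, an injective encoding of its table entry by four numbers in $[0,1]$, called knots,*

*with the following property. Suppose a table has path $z$, value $t$ and knots $t_1,\dots,t_M$. If $y\in[0,1]$ and $|\rho_i-(\alpha_z(y)-t_i)_+|\le\tau'$ for all $i$, then*
$$\Big|\frac{\|\boldsymbol\rho\|-W}{\ell}-(y-t)\Big|\le\tau.\tag{7}$$

**Proof**: Set $x_\varnothing=1/2$. For a word $u$ of length $k$, set
$$x_{uc}=x_u+8c\,\delta_{k+1},\qquad J_u=[x_u-\delta_k,\,x_u+\delta_k],\qquad J_u^+=[x_u-3\delta_k,\,x_u+3\delta_k].$$
The intervals $J_{uc}^+$, $c\in[B]$, are disjoint and contained in $J_u$.

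Given a height $\eta_u\in[-\delta_k^2,\delta_k^2]$, let the four knots of $u$ be
$$x_u-2\delta_k\pm\sqrt{(\delta_k^2+\eta_u)/2},\qquad x_u+2\delta_k\pm\sqrt{(\delta_k^2-\eta_u)/2}.$$
Consider their contribution to $q(x)=\sum_i(x-t_i)_+^2$. It is zero to the left of $J_u^+$. On $J_u$ it is $2(x-x_u+2\delta_k)^2+\delta_k^2+\eta_u$. To the right of $J_u^+$, the two occurrences of $\eta_u$ cancel. Thus the height adds exactly $\eta_u$ on $J_u$ and has no effect outside $J_u^+$.

Let $q_0$ be the function with all heights zero, and put $W=\sqrt{q_0(1/2)}$. On $[0,1]$ we have $q_0\le M$, $q_0'\le2M$ and $0\le q_0''\le2M$. The two left knots of the empty word give $W^2\ge1/8$, and $q_0'\ge1/2$ on $J_\varnothing$.

Encode a pointer $c$ and a label $t$, respectively, by
$$\eta_u=q_0(x_u)-q_0(x_{uc}),\qquad\eta_u=-2W\ell t.$$
Both encodings are injective. The heights are admissible because $16MB\delta_{k+1}=\delta_k^2$ and $2W\ell\le\delta_K^2$. On $J_z$, only the heights of the prefixes of $z$ matter, and they telescope:
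$$q(x)=W^2+q_0(x)-q_0(x_z)-2W\ell t\qquad(x\in J_z).\tag{8}$$

Define $\alpha_z(y)=x_z+2W\ell y/q_0'(x_z)$. Its slope lies between $\ell/(3M)\ge\tau'$ and $4W\ell\le\delta_K$, so its image lies in $J_z$. By (8) and Taylor's theorem,
$$\big|q(\alpha_z(y))-(W+\ell(y-t))^2\big|\le M(4W\ell)^2+\ell^2\le17MW^2\ell^2.$$
Since $W+\ell(y-t)\ge0.9W$, it follows that
$$\big|\sqrt{q(\alpha_z(y))}-W-\ell(y-t)\big|\le19MW\ell^2\le\ell\tau/2.$$
Finally, $\|\boldsymbol\rho\|$ differs from $\sqrt{q(\alpha_z(y))}$ by at most $\sqrt M\tau'\le\ell\tau/2$. $\square$

**The tree.** Let $n=D-1$ and $\tau_n=1/8$. For $j=n,\dots,1$, define
$$m_j=(K+1)\prod_{i>j}M_i,\qquad B_j=(8nKm_j)^2\,b.\tag{9}$$
Apply Lemma 3 with $B=B_j$ and $\tau=\tau_j$. Call the results $M_j,\ell_j,W_j,\alpha^j_z$, and put $\tau_{j-1}=\tau'$.

Let $T_0$ be a leaf of weight $1/\tau_0$. It has *value* $t$ when its entry is $(1-\tau_0t)/\tau_0$.

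To form $T_j$, take a root of weight $W_j$ whose children are relays numbered $0,\dots,K$. Under relay $k$, place one copy of $T_{j-1}$ for each knot of each word of length $k$. Then multiply all weights and entries by $1/\ell_j$.

Our tree is $T_n$. It has depth $2n$ and overlap $D$. The roots of the copies of $T_j$ are the *level-$j$ nodes*. Their children are the *level-$j$ relays*, of which there are $m_j$.

**The inputs.** A level-$n$ input is a table at the root with labels in $\{1/4,3/4\}$. Its *answer* is its value. For $1\le j<n$, a level-$j$ input gives a table to every level-$j$ node, subject to two conditions:

- all these tables have the same path $z^j$;
- their values are the corresponding knots of the tables of some level-$(j+1)$ input.

The labels at a node range over the finite set of values that its knot can take. By injectivity, the level-$(j+1)$ input is unique, and the answer is inherited from it. A level-$1$ input determines $\mathbf v$ by giving each leaf its knot as value.

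**Lemma 4.** *Put $\kappa=\tau_0\prod_{j=0}^{n-1}\tau_j$. Every level-$1$ input has $\lambda_{\max}\in[1/2,1]$. Two inputs with different answers have values of $\lambda_{\max}$ at least $\kappa/16$ apart. If*
$$L\ge2^{K+5}(8K)^n\log B_n,\tag{10}$$
*then $\kappa\ge2^{-3L/4}$, and all these inputs are $L$-instances.*

**Proof**: Consider a copy of $T_j$ with value $t$, before any later rescaling. Let $y\in[0,1]$ and
$$1/\lambda=1+\tau_0\,\alpha^1_{z^1}\circ\dots\circ\alpha^j_{z^j}(y).\tag{11}$$
We claim that its root satisfies $|H(\lambda)/\lambda-(y-t)|\le\tau_j$. For $j=0$, we have $H(\lambda)/\lambda=y-t-\tau_0ty$. For the inductive step, let $\rho_i=r(\lambda)/\lambda$ at the $i$th copy of $T_{j-1}$. The inductive hypothesis at the point $\alpha^j_{z^j}(y)$ gives the assumption of Lemma 3. Then (2) and (7) give the claim.

Take $j=n$. By the claim, $1/\lambda_{\max}$ is given by (11) for some $y$ within $1/8$ of the answer. So $y$ lies in $[1/8,3/8]$ or in $[5/8,7/8]$, according to the answer. The maps (11) have slopes at least $\kappa$, and different sequences of paths give disjoint images in $[1,2]$. Hence different answers separate $1/\lambda_{\max}$ by at least $\kappa/4$, and $\lambda_{\max}$ by at least $\kappa/16$.

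It remains to estimate sizes. By (9), $B_{j-1}=B_jM_j^2\le B_j^{4K}$. With $\beta=(4K)^n\log B_n$, we get $128M_jB_j\le B_j^{4K}\le2^\beta$. The ratio $\delta_k/(16MB)$ is squared at each step, so $\delta_K\ge2^{-2^K\beta}$ at every level. Since $\tau_{j-1}=\tau_j^2\delta_K^2/(80M_j^3)$,
$$\log(1/\tau_{j-1})\le2\log(1/\tau_j)+2^{K+2}\beta.$$
Thus $\log(1/\tau_j)\le2^{n-j+K+3}\beta$, and $\log(1/\kappa)\le3\cdot2^{n+K+3}\beta\le3L/4$.

All nonzero weights lie in $[1,1/\kappa]$, and all entries lie in $[0,1/\kappa]$. There are at most $\prod_j2M_j\le1/\kappa$ nodes, and the depth is $2n\le L$. $\square$

### 3.4 The Lower Bound

Consider a promise problem $\Pi$ whose inputs come from finite sets and are held by leaves of a tree network with $m$ leaves. For a distribution on valid inputs, take the least error of a deterministic $t$-sweep algorithm with $b$-bit upward messages. Let $\operatorname{err}_t(\Pi)$ be the supremum of this error over all distributions.

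The *$B$-fold extension* $\Pi'$ gives each input holder a $B$-tuple of inputs. All other leaves receive a common index $c\in[B]$. The promise and the answer are those of $\Pi$ on the $c$th entries. The next lemma adapts round elimination [11, 14] to leaves with correlated inputs.

**Lemma 5.** *For $t\ge1$,*
$$\operatorname{err}_{t-1}(\Pi)\le\operatorname{err}_t(\Pi')+m\sqrt{b/B}.$$
*The same holds if a sweep is replaced by a round in which the leaves broadcast $b$ bits each in a fixed order, with the holders of tuples speaking first.*

**Proof**: Fix a distribution $\mu$ for $\Pi$, with marginal $\mu_a$ at leaf $a$. Draw $y\sim\mu$ and an independent uniform $c$. Give leaf $a$ a tuple $Y_a$ with $Y_a[c]=y_a$, drawing its other entries independently from $\mu_a$. Take a deterministic algorithm for $\Pi'$ with error at most $\operatorname{err}_t(\Pi')$ on this distribution.

The first downward messages do not depend on the input. So the first message $X_a$ of leaf $a$ is a function of $Y_a$ alone. The tuple $Y_a$ has independent entries and is independent of $c$. Therefore
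$$\sum_{i=1}^BI(X_a;Y_a[i])\le b+1.$$
By Pinsker's and Jensen's inequalities, the law of $X_a$ given $(c,y_a)$ is, on average, within $\sqrt{b/B}$ of its unconditional law in total variation. Given $(c,y)$, the messages $X_a$ are independent. Replacing them by independent unconditional samples thus changes the law of $(c,y,(X_a))$ by at most $m\sqrt{b/B}$.

To solve $\Pi$, draw $c$ and these samples publicly. Each leaf $a$ privately draws $Y_a$ conditioned on $Y_a[c]=y_a$ and on its sampled message. It acts arbitrarily if this event is impossible. The internal nodes have no input, so the public samples determine their states after the first sweep. All nodes now run the remaining $t-1$ sweeps. The error grows by at most $m\sqrt{b/B}$, and the random choices can be fixed without increasing it.

For broadcasts, replace the messages one at a time in speaking order. At each replacement the earlier messages are already independent of $(c,y)$. For each value of them, the next message is a function of $Y_a$, and the same estimate applies. The messages of the remaining leaves are then determined by $c$ and the earlier messages. $\square$

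**Proof of Theorem 1(b)**: Assume (10) first. Let $\Pi_{j,0}$ be the problem of finding the answer of a level-$j$ input, on the network obtained by cutting $T_n$ below the level-$j$ relays. Relay $k$ of each level-$j$ node holds the entries of that node's table at words of length $k$.

Let $\Pi_{j,k}$ be the same problem for tables of height $K-k$, held by relays $k,\dots,K$. Then $\Pi_{j,k}$ is the $B_j$-fold extension of $\Pi_{j,k+1}$, except that fewer leaves are told $c$. This can only increase the error. By Lemma 5 and (9),
$$\operatorname{err}_{t-1}(\Pi_{j,k+1})\le\operatorname{err}_t(\Pi_{j,k})+\frac1{8nK}.\tag{12}$$

In $\Pi_{j,K}$ with $j<n$, each table is a single label, equal to a knot of the level-$(j+1)$ input. A level-$(j+1)$ relay can compute all the knots below it from its own table entries, and so can simulate its subtree. Hence
$$\operatorname{err}_t(\Pi_{j+1,0})\le\operatorname{err}_t(\Pi_{j,K}).\tag{13}$$

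In $\Pi_{n,K}$ one relay holds the answer, so $\operatorname{err}_0(\Pi_{n,K})=1/2$. Combining (12) and (13) gives
$$\operatorname{err}_{nK}(\Pi_{1,0})\ge3/8>1/3.$$
By Lemma 4, an estimate of $\lambda_{\max}$ within $2^{-L}$ reveals the answer. Fixing the random string of a randomized algorithm, we conclude that it needs more than $nK$ sweeps.

Now take $K=\lfloor\log(L/\log b)-3n\log\log L-5\rfloor$. If $K<1$, the stated bound is negative and there is nothing to prove. Otherwise $n,K\le\log L$. For large $L$ we then have $(8K)^n\le(\log L)^{2n}$ and $\log B_n\le\log b\cdot\log L$. So (10) holds, and $nK$ is at least the stated bound.

Finally, round all entries and weights to multiples of $2^{-L}$. Recall that $\lambda_{\max}=\max\{\langle\mathbf v,\mathbf x\rangle:\phi(\mathbf x)\le1\}$. The nonzero weights are at least $1$, and $\phi(\mathbf x)\ge\|\mathbf x\|_1$. Hence $\lambda_{\max}$ moves by $O(2^{-L})$, which is negligible against the gap $2^{-3L/4}/16$. $\square$

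## 4 Consequences

The first corollary collects the bounds for polynomial messages. It also shows that the linear growth with the number of layers does not depend on zero weights.

**Corollary 1.** *Let $b=L^c$ for a fixed $c\ge7$, and let $L\to\infty$.*

1. *If $2\le D=o(\log L/\log\log L)$, then $S(L,b,D)=(1+o(1))(D-1)\log L$.*
2. *If $2\le d=o(\log L/\log\log L)$, then $L$-instances of depth at most $d$ with strictly positive weights take $\Theta(d\log L)$ sweeps in the worst case.*
3. *With no bound on the overlap, $\Omega(\log^2L/\log\log L)$ sweeps are necessary.*

**Proof**: Part 1 is immediate from Theorem 1. For part 3, take $D=\lfloor\log L/(6\log\log L)\rfloor$.

In part 2, the upper bound follows from $D\le d+1$. For the lower bound, take $n=\lfloor d/2\rfloor$ and give each relay of $T_n$ the weight $2^{-L}$. This adds at most $n2^{-L}\|\mathbf x\|_1\le n2^{-L}\phi(\mathbf x)$ to the penalty. So $\lambda_{\max}$ moves by at most $n2^{-L}$, and the answers remain separated. $\square$

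The case $D=2$ also gives a bound in the usual streaming model, for the sparse group Lasso with a single group.

**Corollary 2.** *Let $L$ be large and $2\le b\le2^L$. There are $p\le2^L$ and $w_1,w_2\in[1,2^L]$ with the following property for $\phi(\mathbf x)=w_1\|\mathbf x\|_1+w_2\|\mathbf x\|$. Any randomized streaming algorithm with $b$ bits of memory that finds $\lambda_{\max}$ within $2^{-L}$, with probability at least $2/3$, from a stream of $O(L)$-bit entries, needs at least $\log(L/\log b)-6\log\log L$ passes.*

**Proof**: The penalty of $T_1$ has this form. Stream the leaves under relays $K,K-1,\dots,0$ in that order. A pass is simulated by letting each relay broadcast the memory state after its part of the stream. Repeat the proof of Theorem 1(b) with the broadcast form of Lemma 5. $\square$

## 5 Conclusion

The Moreau-Yosida regularization of a tree penalty has an analytical solution, and testing one value of $\lambda$ takes a single sweep. Finding the end of the effective interval is harder. With polylogarithmic messages and fixed overlap $D\ge2$, the $\Theta(\log(1/\varepsilon))$ sweeps of bisection can be reduced to $(D-1+o(1))\log\log(1/\varepsilon)$ in the worst case, and no further.

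Two questions remain open. For unrestricted overlap, the worst case lies between $\Omega(\log^2L/\log\log L)$ and $O(L/\log L)$ sweeps. We also do not know whether the factor $D-1$ persists when all nonzero weights are equal.

## References

[1] A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, and S. Roy. Level-set methods for convex optimization. arXiv:1602.01506, 2016.

[2] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019. arXiv:1903.05617.

[3] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[4] T. Chan and E. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37, 2007.

[5] S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. In *ICALP*, 2008.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28, 2014.

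[7] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 12:2297–2334, 2011.

[8] F. Kuhn, T. Locher, and R. Wattenhofer. Tight bounds for distributed selection. In *SPAA*, 2007.

[9] J. Liu and J. Ye. Moreau-Yosida regularization for grouped tree structure learning. In *Neural Information Processing Systems*, 2010.

[10] J. Mairal, R. Jenatton, G. Obozinski, and F. Bach. Convex and network flow optimization for structured sparsity. *Journal of Machine Learning Research*, 12:2681–2720, 2011.

[11] P. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

[12] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. GAP safe screening rules for sparse-group Lasso. In *Neural Information Processing Systems*, 2016. arXiv:1602.06225.

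[13] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *Journal of Complexity*, 3, 1987.

[14] P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74, 2008.

[15] Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *Journal of Complexity*, 10, 1994.
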